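# A Sharp Worst-Case Threshold for Tensor Splitting Methods with Relaxed Anderson Acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Hu and Liu accelerate splitting methods for strong $\mathcal M$-tensor systems by an Anderson step with three safeguards: a nonnegativity test, a bound $\kappa$ on the 1-norm of the mixing coefficients, and a relaxation parameter $\theta$. We ask how much these safeguards guarantee. Let the order be at least three and the right-hand side positive, and let $q<1$ bound the Jacobian of the splitting map at the solution in the relative maximum norm. If $q(1+\theta(\kappa-1))<1$, the method converges linearly on a relative neighborhood of the solution whose size is independent of the system and its dimension. For order three, this neighborhood contains every positive vector up to twice the solution. If $q(1+\theta(\kappa-1))>1$, then for every memory and every $\delta>0$ there is a system obeying the same bound on which the method cycles forever within relative distance $\delta$ of the solution. This system depends on $\delta$, and its dimension may be large.

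## 1 Introduction

Consider the multilinear system
$$\mathcal A\mathbf x^{l-1}=\mathbf b,\qquad (\mathcal A\mathbf x^{l-1})_i=\sum_{i_2,\dots,i_l=1}^n a_{ii_2\cdots i_l}x_{i_2}\cdots x_{i_l},\tag{1.1}$$
where $\mathcal A$ is a strong $\mathcal M$-tensor of order $l\ge3$ and $\mathbf b>0$. It has a unique positive solution $\mathbf x^*$ [7]. A (weak) regular splitting of $\mathcal A$ turns (1.1) into a fixed-point problem $\mathbf x=g(\mathbf x)$ with an order-preserving map $g$ [13].

Niu et al. [15] applied Anderson acceleration to such iterations. Liu, Hu and Liu [12] proposed a version, called RTSMRAA, that keeps the iterates nonnegative. It accepts the Anderson point only if the point is nonnegative and the mixing coefficients have 1-norm at most $\kappa$. It then moves a fraction $\theta_k$ of the way from the splitting step to that point. The analysis in [12] is local, and the choice of $\theta_k$ is left open there.

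For general maps, Toth and Kelley [17] proved local convergence when the coefficients are bounded and the map is a smooth contraction in the norm of the least-squares problem. Chen and Kelley [4] proved global convergence for contractions when the coefficients are nonnegative. Coefficients constrained in the 1-norm are studied in [1], and a recent globalization by residual tests is given in [3]. Without safeguards the method can fail [11, 14]. Quartz, Liu and De Sterck [16] determined which Euclidean Lipschitz constants guarantee its global convergence: the threshold is $(3+2\sqrt5)/11$ for memory one and zero for larger memory.

These results do not decide what happens for (1.1). The counterexamples have no safeguards and use freely designed maps, whereas $g$ is a root of a polynomial map with nonnegative coefficients. Moreover, the least-squares problem is Euclidean, while $g$ contracts near $\mathbf x^*$ in the relative maximum norm. We therefore ask:

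> *For which $\theta$ and $\kappa$ does a bound $q$ on the contraction of the splitting method guarantee convergence of RTSMRAA from all starting points of some fixed relative accuracy?*

The answer depends on the single number
$$K=1+\theta(\kappa-1).$$

* If $qK<1$ and $\theta_k\le\theta$, such an accuracy exists, and it depends only on $l$, $q$ and $K$. For $l=3$, every $0<\mathbf z_0\le2\mathbf x^*$ is a good starting point (Theorem 4.4).
* If $qK>1$ and $\theta_k=\theta$, no such accuracy exists, for any order $l\ge3$ and any memory. There are systems with periodic orbits of arbitrarily small relative error, along which every least-squares problem has a unique solution (Theorem 5.8).

The first statement follows from a nested-box argument of the kind used for asynchronous iterations [2], and it never uses the least-squares property. The second is the main result. It shows that the least-squares choice of the coefficients does not move the worst-case threshold at all. The case $qK=1$ is not settled here.

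The idea of prescribing the least-squares behavior first and building the problem afterwards comes from the work of Greenbaum, Pták and Strakoš on GMRES [9]. Cycles serve as certificates of failure in [8, 14, 16]. The new difficulty is that the behavior must be sustained forever by one finite tensor with a prescribed sign pattern, arbitrarily close to the threshold.

Section 2 collects definitions and known lemmas, and Section 3 recalls the algorithm. Convergence is proved in Section 4, and the periodic orbits are constructed in Section 5. Section 6 gives examples and Section 7 concludes.

## 2 Preliminaries

Put $p=l-1\ge2$. Inequalities and the power $\mathbf x^{[1/p]}$ are componentwise. We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector and $\mathcal I$ for the unit tensor.

A $\mathcal Z$-tensor has nonpositive off-diagonal entries. It is a *strong $\mathcal M$-tensor* if it equals $s\mathcal I-\mathcal B$ with $\mathcal B\ge0$ and $s$ larger than the spectral radius of $\mathcal B$. The majorization matrix of a tensor $\mathcal E$ has entries $M(\mathcal E)_{ij}=e_{ij\cdots j}$. A splitting $\mathcal A=\mathcal E-\mathcal F$ is *weak regular* [13] if $\mathcal E=M(\mathcal E)\mathcal I$, $M(\mathcal E)^{-1}\ge0$ and $M(\mathcal E)^{-1}\mathcal F\ge0$. Regular splittings, such as those of Jacobi and Gauss–Seidel, are special cases. We set
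$$\mathcal T=M(\mathcal E)^{-1}\mathcal F\ge0,\qquad \mathbf c=M(\mathcal E)^{-1}\mathbf b>0,\qquad g(\mathbf x)=(\mathcal T\mathbf x^{p}+\mathbf c)^{[1/p]}.\tag{2.1}$$

**Lemma 2.1** ([6, 7]). *A $\mathcal Z$-tensor $\mathcal A$ is a strong $\mathcal M$-tensor if and only if $\mathcal A\mathbf x^p>0$ for some $\mathbf x>0$. In that case (1.1) has a unique positive solution for each $\mathbf b>0$.*

**Lemma 2.2** (Pólya, see [10, Theorem 56]). *If a real monic polynomial $\chi$ has no zero in $[0,\infty)$, then all coefficients of $(1+x)^j\chi(x)$ are positive for large $j$.*

**Lemma 2.3** ([5, Chapter I]). *Let $Q_0=1$, $Q_1=s$ and $Q_{k+1}=a_ksQ_k-b_kQ_{k-1}$ with $a_k,b_k>0$. Then the zeros of $Q_{k+1}$ are real and simple, and they strictly interlace those of $Q_k$.*

**Definition 2.4.** The *relative maximum norm* and the *contraction number* of the splitting are
$$\|\mathbf x\|_*=\max_i\frac{|x_i|}{x_i^*},\qquad q_*=\max_i\frac{(\mathcal T(\mathbf x^*)^p)_i}{(x_i^*)^p}=1-\min_i\frac{c_i}{(x_i^*)^p}\in[0,1).$$

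**Lemma 2.5.**

1. *$q_*$ is the norm of $\nabla g(\mathbf x^*)$ induced by $\|\cdot\|_*$.*
2. *$q_*\le\max_i(\mathcal T\mathbf w^p)_i/c_i$, where $\mathbf w=\mathbf c^{[1/p]}$.*
3. *Every vector in $\mathbb I=\{\mathbf x>0:0<\mathcal A\mathbf x^p\le\mathbf b\}$ satisfies $\mathbf x\le\mathbf x^*$.*

*Proof.* The matrix $\nabla g(\mathbf x^*)$ is nonnegative, and Euler's identity gives $(\nabla g(\mathbf x^*)\mathbf x^*)_i=(\mathcal T(\mathbf x^*)^p)_i/(x_i^*)^{p-1}$. This proves (1).

We have $(x_j^*)^p\le c_j/(1-q_*)$ for all $j$, with equality at some index $i$. Hence $q_*c_i/(1-q_*)=(\mathcal T(\mathbf x^*)^p)_i\le(\mathcal T\mathbf w^p)_i/(1-q_*)$, which gives (2).

For (3), let $s=\max_jx_j/x_j^*$ be attained at $i$. The sign pattern of $\mathcal A$ gives $b_i\ge(\mathcal A\mathbf x^p)_i\ge s^pb_i$, so $s\le1$. ∎

The set $\mathbb I$ is the one from which initial vectors are taken in the analysis of [12].

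## 3 Tensor splitting methods with relaxed Anderson acceleration

Fix a memory $m\ge1$, a bound $\kappa>1$ and $\theta\in(0,1]$. Write $\mathbf f_k=g(\mathbf z_k)-\mathbf z_k$, and call $W_k=\{\max(0,k-m),\dots,k\}$ the *window* of step $k$.

**Algorithm 1** (RTSMRAA [12]). Given $\mathbf z_0>0$, set $\mathbf z_1=g(\mathbf z_0)$. For $k=1,2,\dots$:

1. Find a solution $\alpha=(\alpha_j)_{j\in W_k}$ of
$$\min\Big\|\sum_{j\in W_k}\alpha_j\mathbf f_j\Big\|\quad\text{subject to}\quad\sum_{j\in W_k}\alpha_j=1.\tag{3.1}$$
2. Set $\mathbf y_{k+1}=\sum_{j\in W_k}\alpha_jg(\mathbf z_j)$.
3. If $\mathbf y_{k+1}\ge0$ and $\|\alpha\|_1\le\kappa$, choose $\theta_k\in[0,\theta]$ and set $\mathbf z_{k+1}=\theta_k\mathbf y_{k+1}+(1-\theta_k)g(\mathbf z_k)$. Otherwise set $\mathbf z_{k+1}=g(\mathbf z_k)$.

Throughout, $q\in(0,1)$ and
$$\tau=\frac{\theta(\kappa-1)}2,\qquad K=1+2\tau .$$

**Remark 3.1.** The local analysis in [12] uses that $g$ is a Euclidean contraction near $\mathbf x^*$. In general this is an extra assumption. The spectral radius of $\nabla g(\mathbf x^*)$ is less than one. But unless this matrix is diagonal, a diagonal rescaling of the unknowns makes its Euclidean norm arbitrarily large. The number $q_*$ is unchanged by such rescalings.

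## 4 Convergence analysis

Assume $q_*\le q$ and let $\varphi(s)=(qs^p+1-q)^{1/p}$. For an interval $I=[u,v]$ with $0\le u\le1\le v$ and $u<v$, put $A=\varphi(u)$, $B=\varphi(v)$ and
$$\Phi(I)=\big[\max\{0,A-\tau(B-A)\},\ B+\tau(B-A)\big],\qquad D(I)=v^p-u^p.$$
The interval $\Phi(I)$ contains $1$, and $\Phi$ preserves inclusion. Let $\mathbb B(I)=\{\mathbf x:u\mathbf x^*\le\mathbf x\le v\mathbf x^*\}$.

**Lemma 4.1.** *If $\mathbf z_j\in\mathbb B(I)$ for all $j\in W_k$, then $\mathbf z_{k+1}\in\mathbb B(\Phi(I))$.*

*Proof.* Let $q_i=1-c_i/(x_i^*)^p\le q$. For $\mathbf x\in\mathbb B(I)$ we have
$$A^p\le q_iu^p+1-q_i\le\big(g_i(\mathbf x)/x_i^*\big)^p\le q_iv^p+1-q_i\le B^p.$$
The vector $\mathbf z_{k+1}$ is an affine combination of the $g(\mathbf z_j)$, $j\in W_k$. In an accepted step the negative weights have total modulus at most $\theta_k(\|\alpha\|_1-1)/2\le\tau$. In any other step there are no negative weights. Finally, $\mathbf z_{k+1}\ge0$ by the nonnegativity test. ∎

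**Lemma 4.2.** *We have $D(\Phi(I))=qH(A/B)D(I)$, where*
$$H(s)=\frac{(1+\tau(1-s))^p-\max\{0,s-\tau(1-s)\}^p}{1-s^p}.$$
*The function $H$ is nonincreasing on $[0,1)$.*

*Proof.* The identity follows from $B^p-A^p=qD(I)$. For $s<\tau/(1+\tau)$, the derivative $H'(s)$ has the sign of $(1+\tau)s^{p-1}-\tau$, which is negative because $p\ge2$. For $s\ge\tau/(1+\tau)$, put $t=(1-s)/(1+s)$. Then
$$H(s)=\frac{(1+Kt)^p-(1-Kt)^p}{(1+t)^p-(1-t)^p}=\frac{\sum_{j\text{ odd}}\binom pjK^jt^j}{\sum_{j\text{ odd}}\binom pjt^j}.$$
Since $K^j$ increases with $j$, this weighted mean is nondecreasing in $t$, and hence nonincreasing in $s$. ∎

**Proposition 4.3.** *Suppose that $\Phi(I)\subsetneq I$ and $0<\mathbf z_0\in\mathbb B(I)$. Then $\gamma=D(\Phi(I))/D(I)<1$ and*
$$\|\mathbf z_k-\mathbf x^*\|_*\le\gamma^{\lceil k/(m+1)\rceil}D(I)\qquad(k\ge0).\tag{4.1}$$

*Proof.* The intervals $I_j=\Phi^j(I)$ are nested, so their ratios $A/B$ are nondecreasing. Lemma 4.2 gives $D(I_j)\le\gamma^jD(I)$. By Lemma 4.1 all iterates stay in $\mathbb B(I)$. By induction on $j\ge1$, we then have $\mathbf z_k\in\mathbb B(I_j)$ for $k>(j-1)(m+1)$. It remains to note that $|s-1|\le|s^p-1|\le D(I_j)$ for $s\in I_j$. ∎

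**Theorem 4.4.** *Let $\mathcal A$ be a strong $\mathcal M$-tensor of order $l\ge3$, let $\mathbf b>0$, and take a weak regular splitting with $q_*\le q$. For every memory and all choices $\theta_k\in[0,\theta]$, Algorithm 1 satisfies an estimate (4.1) with $\gamma<1$ in each of the following cases.*

1. *$qK<1$ and $\|\mathbf z_0-\mathbf x^*\|_*\le\delta_0$, where $\delta_0>0$ depends only on $l$, $q$ and $K$.*
2. *$l=3$, $qK<1$ and $0<\mathbf z_0\le2(1-q)^{-1/2}\mathbf x^*$. Here $\gamma=qK$.*
3. *$qK<3/5$ and $0<\mathbf z_0\le2^{1/p}\mathbf x^*$.*
4. *$q(1+\tau)^p<1$ and $\mathbf z_0>0$ is arbitrary. Here $\gamma\le q(1+\tau)^p$.*

*Proof.* In each case we find an interval with $\Phi(I)\subsetneq I$.

(1) Since $\varphi'(1)=q$, the endpoints of $\Phi([1-\delta,1+\delta])$ are $1\mp qK\delta+O(\delta^2)$. Take $\delta_0$ small.

(2) Take $I=[0,v]$ with $v=2(1-q)^{-1/2}$. Then $A=(1-q)v/2$ and $B=(1+q)v/2$. Hence $\Phi(I)=[(1-qK)v/2,\,(1+qK)v/2]$ and $\gamma=qK$.

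(3) Take $I=[0,2^{1/p}]$, so that $A^p=1-q$ and $B^p=1+q$. Using $1+\tau(1-s)\le s^{-\tau}$ with $s=A/B$, we get
$$(B+\tau(B-A))^p\le(1+q)\Big(\frac{1+q}{1-q}\Big)^{\tau}\le\Big(\frac{1+q}{1-q}\Big)^{K/2}=e^{K\operatorname{artanh}q}\le e^{\operatorname{artanh}(qK)}<2 .$$

(4) Take $I=[0,v]$ with $v$ large. The right endpoint of $\Phi(I)$, divided by $v$, tends to $(1+\tau)q^{1/p}<1$. Also $\gamma\le qH(0)=q(1+\tau)^p$. ∎

By Lemma 2.5, cases (2)–(4) cover the whole set $\mathbb I$.

## 5 Periodic orbits above the threshold

In this section $qK>1$, $\theta_k=\theta$ and $0<\delta<1$. Fix $\bar\tau\in(0,\tau)$ with $q(1+2\bar\tau)>1$. Our orbit will satisfy
$$\mathbf z_{k+1}=(1+t_k)g(\mathbf z_k)-t_kg(\mathbf z_{k-1})\tag{5.1}$$
with periodic coefficients $t_k\in[0,\bar\tau]$.

We first choose the $t_k$, together with model residuals that would make Algorithm 1 select them. Next we find a periodic solution of (5.1) with three unknowns. Finally we append unknowns until the true residuals are isometric to a multiple of the model.

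### 5.1 The coefficients and the model residuals

A *schedule* is a word $\mathbf t=(t_0,\dots,t_{N-1})$ with $t_0=0$ and $0\le t_k\le\bar\tau$. Its polynomial is $P_{\mathbf t}(\mu)=\xi_N$, where
$$\xi_0=1,\qquad\xi_{k+1}=\mu\big((1+t_k)\xi_k-t_k\xi_{k-1}\big).$$
It has degree $N$ and a positive leading coefficient, and it satisfies $P_{\mathbf t}(0)=0$ and $P_{\mathbf t}(1)=1$. Since every schedule begins with $0$, concatenating schedules multiplies their polynomials. A *block* is a schedule of length at least two whose only zero entry is $t_0$.

**Lemma 5.1.** *There are a block $U$ and a concatenation of blocks $V$ with the following properties. First, $|P_U(-q)|>1$. Second, for all $i,j\ge0$ the polynomial $\mu^iP_U^{2j}P_V$ has only real nonnegative zeros, and $\mu=1$ is the only positive point at which it equals $1$.*

*Proof.* Let $U_r=(0,\bar\tau,\dots,\bar\tau)$ have $r$ positive entries. At $\mu=-q$ the $\xi_k$ alternate in sign, so
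$$|\xi_{k+1}|\ge q(1+2\bar\tau)\min\{|\xi_k|,|\xi_{k-1}|\}\qquad(k\ge1).$$
Thus $|P_{U_r}(-q)|\to\infty$, and we take $U=U_r$ with $r$ large.

For any block, $\xi_k(s^2)=s^kQ_k(s)$, where $Q_0=1$, $Q_1=s$ and $Q_{k+1}=(1+t_k)sQ_k-t_kQ_{k-1}$. By Lemma 2.3, the polynomial of a block has only real nonnegative zeros, and its positive zeros are simple. Let $\beta_r$ be the largest zero of $P_{U_r}$, so that $\beta_0=0$. Let $U_{r,t}$ be $U_r$ with its last entry replaced by $t$. For $t\in(0,\bar\tau]$, interlacing shows that $P_{U_{r,t}}$ has exactly one zero above $\beta_{r-1}$, and its other positive zeros lie below $\beta_{r-1}$.

We claim that for each $\beta\in(0,\beta_r]$ there is a concatenation of blocks $V_\beta$ whose polynomial has all its zeros in $[0,\beta]$ and has $\beta$ as its only positive zero of odd multiplicity. By induction on $r$ we may assume $\beta\in(\beta_{r-1},\beta_r]$. The value $P_{U_{r,t}}(\beta)$ is affine in $t$. It equals $\beta P_{U_{r-1}}(\beta)>0$ at $t=0$ and $P_{U_r}(\beta)\le0$ at $t=\bar\tau$. Hence it vanishes for some $t\in(0,\bar\tau]$. Concatenate this block with the words $V_{\beta'}$, where $\beta'$ runs over the other positive zeros of its polynomial. This proves the claim.

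Let $\beta$ be the largest zero of $P_U$ and put $V=V_\beta$. Then $\mu^iP_U^{2j}P_V$ has all its zeros in $[0,\beta]$. It is nonpositive on $[0,\beta]$ and strictly increasing on $[\beta,\infty)$, and it equals $1$ at $\mu=1$. ∎

Extend a schedule periodically, and identify $N$-periodic real sequences with $\mathbb R^N$. Define a linear operator $S$ on $\mathbb R^N$ and a vector $\psi\in\mathbb R^N$ by
$$(Sh)_{k+1}=(1+t_k)h_k-t_kh_{k-1},\qquad\psi_k=1+t_k\psi_{k+1}.$$
The second recursion is solved backwards from $\psi_N=\psi_0=1$, and it gives $\psi\ge\mathbf 1$.

**Lemma 5.2.** *The operator $S$ is invertible. If $1/\mu$ is an eigenvalue of $S$, then $P_{\mathbf t}(\mu)=1$. The kernel of $\mathrm{Id}-S$ is $\mathbb R\mathbf 1$, and its range is $\psi^\perp$.*

*Proof.* If $Sh=0$, then $h_0=0$, $h_1=0$, and so on. If $h=\mu Sh$, then $h_k=h_0\xi_k$ for $0\le k\le N$. This gives the statements on eigenvalues and on the kernel. With $\Delta_k=h_k-h_{k-1}$ we have $(h-Sh)_{k+1}=\Delta_{k+1}-t_k\Delta_k$. Therefore
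$$\psi^T(h-Sh)=\sum_k(\psi_k-t_k\psi_{k+1})\Delta_k=\sum_k\Delta_k=0,$$
and a dimension count identifies the range. ∎

Put $\nu_k=t_k/\theta$, and note that $1+2\nu_k<\kappa$.

**Lemma 5.3.** *There are a schedule $\mathbf t$ of some length $N$, with polynomial $P$, and an $N$-periodic sequence $(F_k)$ in a Euclidean space with the following properties.*

1. *The least period of $(t_k)$ is $N$. Also $P(-q)>1$, and $P(\mu)\ne1$ for all positive $\mu\neq1$.*
2. *The linear relations among $F_0,\dots,F_{N-1}$ are exactly the multiples of $\sum_k\psi_kF_k=0$.*
3. *For each $k\ge1$, problem (3.1) with $F_j$ in place of $\mathbf f_j$ has a unique solution $\alpha$. Either $\alpha=(0,\dots,0,-\nu_k,1+\nu_k)$, or else $\|\alpha\|_1>\kappa$ and $t_k=0$.*

*Proof.* **Step 1: slow spirals.** For an integer $d\ge2$ and $\lambda\in[2,4]$, put $\zeta=(\ln\lambda+\mathrm i\pi)/d$. Consider at most $m+1$ consecutive complex numbers $\omega_i$ with $|\omega_i|\ge1$, whose successive ratios lie in $\{1,e^\zeta,e^{-\bar\zeta}\}$. Suppose that $\omega_j\ne\omega_{j-1}$ for two of them.

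If $\sum\alpha_i=1$ and $\|\alpha\|_1\le\kappa$, then $\sum\alpha_i\omega_i=\omega_{j-1}(1+O(1/d))$. In the real inner product of $\mathbb C=\mathbb R^2$, this gives
$$\Big\langle\sum_i\alpha_i\omega_i,\ \omega_j-\omega_{j-1}\Big\rangle=|\omega_{j-1}|^2\Big(\pm\frac{\ln\lambda}d+O(d^{-2})\Big).\tag{5.2}$$
The implied constants depend only on $m$ and $\kappa$. Since $\ln 2>1/2$, we can fix $d$ so large that (5.2) always has modulus at least $1/(2d)$.

**Step 2: the schedule.** Writing powers for repetitions, take
$$\mathbf t=0^{n_1}\,U^{J}\,0^{n_2}\,U^{3J}\,V .$$
Here $n_2=d+m$, and $n_1\in\{n_2+1,n_2+2\}$ is chosen so that the length $N$ is even. The longest cyclic run of zeros is unique, so the least period is $N$. We have $P=\mu^{n_1+n_2}P_U^{4J}P_V$. Its degree is even and its zeros are nonnegative, so $P(-q)>0$. Lemma 5.1 now gives (1) for all large $J$.

**Step 3: a closed path with weighted mean zero.** Let $k_2$ be the position where the word $0^{n_2}$ begins. Define an $N$-periodic sequence by
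$$\omega_k=\begin{cases}e^{(k+1)\zeta},&0\le k<d,\\-\lambda,&d\le k<k_2,\\e^{(k_2+d-1-k)\bar\zeta},&k_2\le k<k_2+d,\\1,&k_2+d\le k<N.\end{cases}$$
Its moduli and successive ratios are as in Step 1. Its nonreal values occur in conjugate pairs, at positions where $t_k=0$ and hence $\psi_k=1$. So $\sum_k\psi_k\omega_k$ is real.

The sum of the $\psi_k$ over a copy of $U$ is a number $\Psi>0$. It is the same for every copy, because each copy is followed by a zero entry. Therefore
$$\sum_{k=0}^{N-1}\psi_k\omega_k=(3-\lambda)J\Psi+O(1)\qquad(J\to\infty),$$
uniformly for $\lambda\in[2,4]$. Fix $J$ so large that (1) holds and this sum has opposite signs at $\lambda=2$ and $\lambda=4$. Then fix $\lambda$ so that the sum vanishes.

**Step 4: the model.** Let $\mathbf e_1,\dots,\mathbf e_{N-1}$ be the standard basis of $\mathbb R^{N-1}$. Since $\nu_1=0$, we may define $w_1,\dots,w_{N-1}$ by
$$(1+\nu_k)w_k-\nu_kw_{k-1}=\mathbf e_k+\dots+\mathbf e_{N-1}.\tag{5.3}$$
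The right-hand sides form a basis, so these $w_k$ are linearly independent. By induction, the entries of $w_k$ in positions $k,\dots,N-1$ all equal $1$. Hence the vector (5.3) is orthogonal to $w_i-w_j$ whenever $1\le i,j\le k$.

Put $w_0=-\sum_{k=1}^{N-1}\psi_kw_k$, extend periodically, and set
$$F_k=(R\omega_k,w_k)\in\mathbb R^2\times\mathbb R^{N-1}$$
with $R$ large. Then (2) holds. Since $\psi>0$ and $N>m+1$, the vectors of each window are linearly independent. Thus (3.1) has a unique solution. It is characterized by $\sum\alpha_i=1$ together with the orthogonality of $\sum\alpha_iF_i$ to all differences of vectors in the window.

Suppose that $\omega$ is constant on $W_k$. Since $\omega_{-1}\ne\omega_0\ne\omega_1$, the window contains no multiple of $N$, so we may assume $W_k\subseteq\{1,\dots,N-1\}$. By the orthogonality noted after (5.3), the solution is $(0,\dots,0,-\nu_k,1+\nu_k)$.

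Suppose instead that $W_k$ contains $j-1$ and $j$ with $\omega_j\ne\omega_{j-1}$. Then $t_k=0$, because $n_1,n_2\ge d+m$. For every $\alpha$ with sum one and $\|\alpha\|_1\le\kappa$, Step 1 gives
$$\Big|\Big\langle\sum_i\alpha_iF_i,\ F_j-F_{j-1}\Big\rangle\Big|\ge\frac{R^2}{2d}-2\kappa\max_i\|w_i\|^2 .$$
This is positive for large $R$, so the solution has $\|\alpha\|_1>\kappa$. ∎

From now on $\mathbf t$, $P$, $S$, $\psi$ and $(F_k)$ are fixed.

### 5.2 Realization by a strong $\mathcal M$-tensor

**Definition 5.4.** A *cycle* consists of a map $g(\mathbf x)=(\mathcal T\mathbf x^p+\mathbf c)^{[1/p]}$ and a nonconstant $N$-periodic solution $(\mathbf z_k)$ of (5.1), such that:

* $\mathcal T\ge0$ has zero diagonal, $\mathbf c>0$, and $g$ has a positive fixed point $\mathbf x^*$ with $q_*\le q$;
* $\|\mathbf z_k-\mathbf x^*\|_*\le\delta$ and $(1+\nu_k)g(\mathbf z_k)-\nu_kg(\mathbf z_{k-1})>0$ for all $k$.

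For a cycle, $\mathcal A=\mathcal I-\mathcal T$ satisfies $\mathcal A(\mathbf x^*)^p=\mathbf c>0$. By Lemma 2.1 it is a strong $\mathcal M$-tensor, and $g$ is its Jacobi map for $\mathbf b=\mathbf c$.

**Lemma 5.5.** *There is a cycle in dimension three whose third coordinate is identically $1$.*

*Proof.* For $0<\sigma\le q$ let
$$g_1=(\sigma x_2^p+1-\sigma)^{1/p},\qquad g_2=(\sigma x_1^p+1-\sigma)^{1/p},\qquad g_3=1 .$$
Then $\mathbf x^*=\mathbf 1$ and $q_*=\sigma$. Start (5.1) at $\mathbf z_0=(1+\eta+\varepsilon,\,1+\eta-\varepsilon,\,1)$, and write $\mathbf z_N$ in the same form with $(\eta',\varepsilon')$. Near $(0,0)$ the return map $(\eta,\varepsilon)\mapsto(\eta',\varepsilon')$ is analytic, also in $\sigma$. Its derivative at $(0,0)$ is $\operatorname{diag}(P(\sigma),P(-\sigma))$.

Choose $\sigma_0\in(0,q)$ with $P(-\sigma_0)<1$. We have $P(\sigma)\ne1$ on the compact interval $[\sigma_0,q]$. By the implicit function theorem, the equation $\eta'=\eta$ has a continuous solution $\eta(\sigma,\varepsilon)$ with $\eta(\sigma,0)=0$, defined for $\sigma\in[\sigma_0,q]$ and all small $|\varepsilon|$.

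The line $\varepsilon=0$ is invariant. Hence $\varepsilon'=\varepsilon E(\sigma,\eta,\varepsilon)$, where $E$ is continuous and $E(\sigma,0,0)=P(-\sigma)$. For each small $\varepsilon\ne0$, the function $E(\sigma,\eta(\sigma,\varepsilon),\varepsilon)-1$ is negative at $\sigma=\sigma_0$ and positive at $\sigma=q$. At a zero of this function we have $\mathbf z_N=\mathbf z_0$. Since $t_N=0$, the orbit is then periodic.

The orbit is nonconstant, since $\mathbf z_1=g(\mathbf z_0)$ and $\mathbf z_0\ne\mathbf x^*$. It tends to $\mathbf x^*$ as $\varepsilon\to0$, so the remaining conditions of Definition 5.4 hold for small $\varepsilon$. ∎

We next describe how to append an unknown to a cycle. Let $G_L$ be forms of degree $p$ in the existing unknowns with nonnegative coefficients, and let $c_L>0$. Suppose that the coefficients of $G_L$ are $o(c_L)$ as $L\to\infty$. Add the component
$$g_{n+1}(\mathbf x)=(G_L(\mathbf x)+c_L)^{1/p},\tag{5.4}$$
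and define the new coordinate sequence by applying $S$ to $(g_{n+1}(\mathbf z_k))_k$. Then (5.1) still holds, and the old coordinates are unchanged. After division by $c_L^{1/p}$, the number $x_{n+1}^*$ and all the $g_{n+1}(\mathbf z_k)$ tend to $1$. Since $S\mathbf 1=\mathbf 1$, the enlarged system is a cycle for large $L$.

An *extension* is a cycle obtained from a fixed cycle of Lemma 5.5 by finitely many such steps. Any two extensions lie in a common one, obtained by appending the new unknowns of both. An *output* is a sequence $(G(\mathbf z_k))_k$, where $(\mathbf z_k)$ is an extension and $G$ is a form of degree $p$ with nonnegative coefficients. Because $x_3\equiv1$ and $p\ge2$, coordinate sequences and products of two coordinate sequences are outputs.

The next lemma removes the sign restriction on the tensor.

**Lemma 5.6.** *Every sequence in $\mathbb R^N$ is the sum of an output and a real constant.*

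*Proof.* The set $\mathcal C$ of such sums is a convex cone containing $\mathbb R\mathbf 1$. Let $h=(G(\mathbf z_k))_k$ be an output. In (5.4) take $G_L=pL^{p-1}G$ and $c_L=L^p$. The new coordinate sequence is
$$L\mathbf 1+Sh+O(1/L).\tag{5.5}$$
Hence the closure $\overline{\mathcal C}$ is invariant under $S$.

*The cone $\mathcal C$ is a subspace.* Let $\chi$ be the characteristic polynomial of the operator induced by $S$ on $\mathbb R^N/\mathbb R\mathbf 1$. By Lemmas 5.2 and 5.3(1), its only possible zero in $[0,\infty)$ is $1$. But if $h-Sh\in\mathbb R\mathbf 1$, then $h-Sh=0$ because $\psi^T\mathbf 1>0$, and so $h$ is constant. Thus $\chi(1)\ne0$.

By Lemma 2.2 and the Cayley–Hamilton theorem, there are $a_0,\dots,a_r>0$ with
$$a_0h+a_1Sh+\dots+a_rS^rh\in\mathbb R\mathbf 1\qquad\text{for all }h\in\mathbb R^N.$$
So $h\in\overline{\mathcal C}$ implies $-h\in\overline{\mathcal C}$, and $\overline{\mathcal C}$ is a subspace. A dense convex subset of a finite-dimensional space is the whole space. Therefore $\mathcal C=\overline{\mathcal C}$.

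*The subspace $\mathcal C$ is an algebra.* Let $\mathcal L$ be the span of the coordinate sequences of all extensions. It contains $\mathbf 1$, so (5.5) gives $S\mathcal C\subseteq\mathcal L\subseteq\mathcal C$. Since $S$ is invertible, $\mathcal L=\mathcal C$. Products of two coordinate sequences lie in $\mathcal C$, so $\mathcal C$ is closed under pointwise multiplication.

*The algebra $\mathcal C$ is $\mathbb R^N$.* For indices modulo $N$, write $j\sim k$ if $h_j=h_k$ for all $h\in\mathcal C$. As a subalgebra containing $\mathbf 1$, the space $\mathcal C$ consists of all sequences that are constant on the classes of $\sim$.

Suppose that $j+1\sim k+1$, and let $h$ be the indicator of the class of $j$. Since $Sh\in\mathcal C$,
$$(1+t_j)-t_jh_{j-1}=(1+t_k)h_k-t_kh_{k-1}.\tag{5.6}$$
The left side is at least $1$, so $h_k=1$, that is, $j\sim k$. Hence $\sim$ is invariant under cyclic shifts. No two neighbors are equivalent, since otherwise all indices would be, and the orbit would be constant. Thus $h_{j-1}=h_{k-1}=0$, and (5.6) gives $t_j=t_k$. By shift invariance, $j-k$ is a period of the schedule. Lemma 5.3(1) gives $j\equiv k\pmod N$. All classes are therefore single points. ∎

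**Lemma 5.7.** *There is an extension with the following property. For any finitely many $f^{(1)},\dots,f^{(r)}\in\psi^\perp$, one can append exactly $r$ unknowns whose residual sequences are $f^{(1)},\dots,f^{(r)}$.*

*Proof.* By Lemma 5.6, choose one extension in which the $N$ unit sequences and their negatives are all outputs up to constants. In this extension, every $h\in\mathbb R^N$ can be written as $h_k=G(\mathbf z_k)+C$. Here $G$ has nonnegative coefficients, and these coefficients and $|C|$ are at most a fixed multiple of $\max_k|h_k|$.

Given $f\in\psi^\perp$, use Lemma 5.2 to choose $h$ with $h-Sh=f$. Write
$$(L+h_k)^p-L^p=G_L(\mathbf z_k)+C_L,$$
where $C_L$ and the coefficients of $G_L$ are $O(L^{p-1})$. Use (5.4) with $c_L=L^p+C_L$ and $L$ large. Then $g_{n+1}(\mathbf z_k)=L+h_k$ exactly, so the new residual sequence is $h-Sh=f$. Repeat this for each $f^{(i)}$. ∎

**Theorem 5.8.** *Let $l\ge3$, $m\ge1$, $\theta\in(0,1]$, $\kappa>1$ and $q\in(0,1)$ satisfy $q(1+\theta(\kappa-1))>1$. For every $\delta>0$ there are a strong $\mathcal M$-tensor $\mathcal A$ of order $l$ and vectors $\mathbf b,\mathbf z_0>0$ with the following properties.*

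1. *The Jacobi splitting has $q_*\le q$.*
2. *Algorithm 1 with this splitting and $\theta_k=\theta$ generates a nonconstant periodic sequence, and $\|\mathbf z_k-\mathbf x^*\|_*\le\delta$ for all $k$.*
3. *Problem (3.1) has a unique solution at every step.*

*Proof.* We may assume $\delta<1$. Take the extension of Lemma 5.7, and let $\Gamma_0$ be the Gram matrix of its residuals $\mathbf f_0,\dots,\mathbf f_{N-1}$. By (5.1), each coordinate of the residual sequence lies in the range of $\mathrm{Id}-S$. Hence $\Gamma_0\psi=0$.

By Lemma 5.3(2), the Gram matrix $\Gamma$ of $F_0,\dots,F_{N-1}$ has kernel $\mathbb R\psi$. For large $\Lambda$, the matrix $\Lambda\Gamma-\Gamma_0$ is therefore positive semidefinite with range in $\psi^\perp$. Write
$$\Lambda\Gamma-\Gamma_0=\sum_{i=1}^{N-1}f^{(i)}(f^{(i)})^T,\qquad f^{(i)}\in\psi^\perp,$$
and append unknowns with these residual sequences. The residuals of the resulting cycle satisfy
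$$\langle\mathbf f_j,\mathbf f_k\rangle=\Lambda\langle F_j,F_k\rangle\qquad\text{for all }j,k.$$
So along this cycle, problem (3.1) has the unique solutions described in Lemma 5.3(3).

Take $\mathcal A=\mathcal I-\mathcal T$ and $\mathbf b=\mathbf c$, and start Algorithm 1 at the point $\mathbf z_0$ of the cycle. Its first step agrees with (5.1), since $t_0=0$. Suppose that it has followed the cycle up to $\mathbf z_k$, where $k\ge1$.

**Case I:** $\alpha=(0,\dots,0,-\nu_k,1+\nu_k)$. Then $\|\alpha\|_1<\kappa$, and $\mathbf y_{k+1}>0$ by Definition 5.4. The step is accepted. It is (5.1) because $\theta\nu_k=t_k$.

**Case II:** $\|\alpha\|_1>\kappa$ and $t_k=0$. The step is rejected, and $\mathbf z_{k+1}=g(\mathbf z_k)$ is again (5.1).

By induction the algorithm follows the cycle forever. ∎

Theorems 4.4 and 5.8 give the threshold.

**Corollary 5.9.** *Fix $l\ge3$, $m$, $\theta$, $\kappa$ and $q$. Let $\delta^*$ be the supremum of all $\delta\in[0,1]$ such that Algorithm 1 with $\theta_k=\theta$ converges for every system (1.1) of any dimension, every weak regular splitting with $q_*\le q$, and every $\mathbf z_0>0$ with $\|\mathbf z_0-\mathbf x^*\|_*\le\delta$. Then $\delta^*>0$ if $qK<1$, and $\delta^*=0$ if $qK>1$. If $l=3$ and $qK<1$, then $\delta^*=1$.*

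**Remark 5.10.** Section 4 uses only that $1+\theta_k(\|\alpha\|_1-1)\le K$ at accepted steps. So for any prescribed $K\in(1,\kappa]$, Theorem 4.4 holds with $\tau=(K-1)/2$ for the rule
$$\theta_k=\min\Big\{1,\ \frac{K-1}{\|\alpha\|_1-1}\Big\},\tag{5.7}$$
where $\theta_k=1$ if $\|\alpha\|_1=1$. This allows a large $\kappa$. The threshold for this rule is again $K=1/q$. Indeed, if $qK>1$, repeat Section 5 with $\bar\tau<(K-1)/2$ and $\nu_k=t_k$. All accepted steps then have $\|\alpha\|_1<K$, so $\theta_k=1$ and the orbit again follows (5.1).

## 6 Examples

The values below come from the theorems, not from computation.

**Example 6.1.** Let $l=3$, $\mathbf b=\mathbf 1$ and $\mathcal A=s\mathcal I-\mathcal B$ with $\mathcal B\ge0$. For $\mathcal E=s\mathcal I$, Lemma 2.5 gives $q_*\le\max_i(\mathcal B\mathbf 1^2)_i/s$. The Jacobi and Gauss–Seidel splittings have vectors $\mathbf c$ at least as large, so the same bound holds for them. For the first two test problems of [12], Theorem 4.4 gives the following sufficient conditions in every dimension.

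| Problem | $q$ | Convergence for $0<\mathbf z_0\le2\mathbf x^*$ | Convergence for all $\mathbf z_0>0$ |
|---|---|---|---|
| Random $\mathcal B$, $s=2\max_i(\mathcal B\mathbf 1^2)_i$ | $1/2$ | $K<2$ | $K<2\sqrt2-1$ |
| Banded $\mathcal A$ with diagonal $8$ | $1/8$ | $K<8$ | $K<4\sqrt2-1$ |

**Example 6.2.** The experiments in [12] use $\kappa=1000$, and the reported optimal values of $\theta$ lie in $[0.5,1]$. Thus $K\ge500.5$. By Theorem 5.8, for each such $\theta$ and each memory, the method cycles on some third-order system with $q_*\le0.002$. On that system the plain Jacobi method converges from every positive vector, with asymptotic factor at most $0.002$. This says nothing against the particular test problems of [12], on which the method performs well.

## 7 Conclusion

For strong $\mathcal M$-tensor systems of order at least three, the safeguards of RTSMRAA guarantee a uniform relative radius of convergence when $q(1+\theta(\kappa-1))<1$. They guarantee none when this number exceeds one. The threshold is the same for all memories and all such orders, and it gives a worst-case limit on the relaxation parameter.

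The cycling systems depend on $\delta$, so they do not rule out local convergence with a radius that depends on the system. We have not estimated their dimension, and we do not claim that the cycles are attracting or can be reached from $\mathbb I$. Also left open are the case $qK=1$, the exact threshold for convergence from all positive vectors, and the matrix case $l=2$, where the products used in Lemma 5.6 are not available.
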